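# A SHORT PROOF OF POSTERIOR CONTRACTION IN THE SHARP REGRESSION DISCONTINUITY DESIGN

Claude

*Autonomous unpublished manuscript*

We give a short proof of the posterior contraction theorem of Chib, Greenberg, and Simoni [*Econometric Theory*, 2023, 39, 481–533] for the sharp regression discontinuity (RD) design with spline priors and student-*t* errors. The proof uses no tests, sieves, entropy bounds, or Kullback–Leibler neighborhoods. It rests on a pointwise bound for the posterior density and an integration by parts. We obtain the theorem, and its companion for the average treatment effect (ATE), as they are stated, for every order of differentiability $\delta\ge1$ (in fact, for real $\delta>1/2$), and without the assumption made there on the prior covariance. Those statements bound the probability that two errors are large at once, so we also bound each error separately. For $\delta>1/2$, the scale contracts at rate $n^{-1/2}$. The regression function contracts at rate $(\log n/n)^{\delta/(2\delta+1)}$ in a truncated empirical norm and, under a leverage condition, in the empirical norm itself. The ATE contracts at this rate if $\delta\geq1$, the regression functions are Lipschitz, and the design is regular near the threshold. We show that this design condition cannot simply be dropped. The fuzzy design is not treated.

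## 1. INTRODUCTION

Inference in RD designs amounts to estimating two regression functions at a boundary point (Hahn, Todd, and van der Klaauw, 2001). Nonparametric Bayesian methods for this problem include the Gaussian process approach of Branson et al. (2019) and the spline approach of Chib, Greenberg, and Simoni (2023), hereafter CGS. The central large sample result of CGS is their Theorem 2.1, on the posterior of the regression functions and error scales in the sharp design. Their Theorem 2.2, on the ATE, is derived from it.

The purpose of this article is to prove these theorems by elementary means. CGS write the student-*t* law as a normal mixture, bound the prior mass of a Kullback–Leibler neighborhood, build a sieve, construct tests given the mixing variables, and sum over shells. We replace all of this with one observation. Because the student-*t* score is bounded, the log posterior density has a controlled gradient, whatever the data, and a probability density with this property cannot be very tall. As a result, sufficiently strong exponential bounds at a *fixed* parameter value also hold at a *posterior draw*. The only probability inequalities in the main proof are those of Markov and Hoeffding.

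The form of the CGS statements deserves attention. Each concerns an intersection of two events: the regression function (or the ATE) is far from the truth, *and* the scale is far from the truth. We prove these statements, in Corollary 2.2, for all $\delta>1/2$. This includes every $\delta$ for which their class of $\delta$ times continuously differentiable functions is defined. Since the rates are naturally read as applying to each quantity on its own, we also prove separate bounds. The bound for the scale needs nothing further. The bound for the regression function, in the untruncated norm, uses a leverage condition. The bound for the ATE uses $\delta\ge1$, Lipschitz regression functions, and a regular design near the threshold.

The usual route to contraction rates is through tests (Ghosal, Ghosh, and van der Vaart, 2000; Ghosal and van der Vaart, 2007). For Gaussian errors, it is followed by Bach and Klein (2021) for penalized splines and by Jeong (2025) for unknown variance, while Yoo and Ghosal (2016) obtain local rates from conjugacy. Fractional posteriors need no tests (Walker and Hjort, 2001; Zhang, 2006; Bhattacharya, Pati, and Yang, 2019), but the CGS theorems concern the ordinary posterior. Closest to our argument are Walker (2004) and Walker, Lijoi, and Prünster (2007), who sum square roots of prior masses over a covering. Our basic inequality is a version of their device for densities, in which the gradient bound takes the place of the covering.

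Our other ideas also have precedents. Passing from a fixed to a data-dependent parameter through a density bound is the max-information argument of Dwork et al. (2015). Integration by parts (Stein, 1981) is applied to posteriors by Rosa (2026) and, in diffusion form, by Mou et al. (2019). For the ATE, we treat coefficients one at a time, in the spirit of Castillo (2014), and use the exponential weights of Combes and Thomas (1973). The localization of spline projections that these weights express is classical (Demko, 1977; Huang, 2003).

Section 2 gives the model, the results, and the idea of the proof, and Section 3 concludes. Appendix A collects facts about the basis and the knots. All proofs of the results are in Appendix B.

## 2. SHARP RD DESIGN

### 2.1. Sample Data and Basis Expansions

As in the asymptotic analysis of CGS, there are no covariates, and we condition on the forcing variable, which lies in a bounded interval. The posterior factors over the two sides of the threshold $\tau$. We therefore describe one side, and restore the side index $j=0,1$ only when both are involved. The data are

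$$y_i=g^*(z_i)+\sigma_*\varepsilon_i,\qquad i\le n,$$

where $\sigma_*>0$ and the $\varepsilon_i$ are independent standard student-*t* variables with known degrees of freedom $\nu>0$ and density $f$.

Number the knots away from the threshold, so that $\kappa_1=\tau$ and $\kappa_m$ is the most distant sample point. *Cell* $q$ is the interval between $\kappa_q$ and $\kappa_{q+1}$, and $h_q$ is its length. For $\theta\in\mathbb R^m$, let

$$g=g_\theta=\sum_{l=1}^m\theta_lB_l$$

be the natural cubic spline with $g(\kappa_l)=\theta_l$. Write $\boldsymbol B=(B_{il})=(B_l(z_i))$ and $\theta_l^*=g^*(\kappa_l)$. The ATE is $g_1(\tau)-g_0(\tau)$, the difference between the two coefficients $\theta_1$.

### 2.2. Prior Distribution

With this numbering, the CGS prior has the same form on both sides. Let $\boldsymbol H$ be the trailing $2\times2$ block of $\boldsymbol B'\boldsymbol B$, fix $\mu\in\mathbb R^2$, and define $w\in\mathbb R^m$ by

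$$
\begin{aligned}
w_q&=h_q^{-1/2}\{(\theta_q-\theta_{q+1})-(1-h_q)(\theta_{q+1}-\theta_{q+2})\},\qquad q\le m-2,\\
(w_{m-1},w_m)'&=\boldsymbol H^{1/2}\{(\theta_{m-1},\theta_m)'-\mu\}.
\end{aligned}\tag{2.1}
$$

Then, with $\sigma^2$ independent of $(w,\lambda)$,

$$w\mid\lambda\sim\mathcal N_m(0,\lambda^{-1}\boldsymbol I),\qquad \lambda\sim\mathrm{Ga}(\eta m,b_0/2),\qquad \sigma^2\sim\mathrm{IG}(\nu_{00}/2,\delta_{00}/2).$$

### 2.3. Large Sample Analysis

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change between occurrences.

**Assumption 1** (Approximation and hyperparameters)**.** The function $g^*$ is bounded and, for some real $\delta>0$,

$$m\asymp(n/\log n)^{1/(2\delta+1)},\qquad \|g^*-g_{\theta^*}\|_\infty\le Cm^{-\delta}.$$

Also, $\eta\ge2$, $\nu_{00}>0$, and $\delta_{00}>0$ are fixed, and $c\le b_0\le n^C$.

**Assumption 2** (Knots)**.** Every $h_q$ is at least $n^{-C}$, and the last cell contains a sample point at distance at least $n^{-C}$ from $\kappa_m$.

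Assumption 1 is implied by the hypotheses of Theorem 2.1 of CGS, which force $\eta>2$. Assumption 2 records a property of their soft-windowing rule, and it holds for almost every sequence of forcing variables (Appendix A.2). Their Assumption 4, on the prior covariance, is not needed.

Set $\epsilon_n=(\log n/n)^{\delta/(2\delta+1)}$ and $\|g\|_n^2=n^{-1}\sum_ig(z_i)^2$. Let $P_*$ be the true law of the data, and let $\mathbb P$ be the joint law of data drawn from $P_*$ and a parameter drawn from the resulting posterior $\pi(\cdot\mid y)$. Thus, $X_n=O_{\mathbb P}(a_n)$ means exactly that

$$P_*\pi(|X_n|\ge M_na_n\mid y)\to0\quad\text{for every }M_n\to\infty .$$

#### 2.3.1. *Posterior Contraction Rate*

For a set $V$ of observations, let $\Lambda(V)$ be the smallest number such that

$$\max_{i\in V}s(z_i)^2\le\Lambda(V)\sum_{i\in V}s(z_i)^2$$

for every spline $s=g_\theta$. For the whole sample, this is the largest least squares leverage, which we denote by $\Lambda$.

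**THEOREM 2.1.** *Let Assumptions 1 and 2 hold. Then:*

*(a)* $n^{-1}\sum_i\min\{1,(g(z_i)-g^*(z_i))^2\}=O_{\mathbb P}(\epsilon_n^2)$.

*(b)* $1-\sigma/\sigma_*=O_{\mathbb P}(n^{-1/2}+\epsilon_n^2)$, *which is* $O_{\mathbb P}(n^{-1/2})$ *if* $\delta>1/2$.

*(c) If, in addition,* $\Lambda m\log n\to0$, *then* $\|g-g^*\|_n=O_{\mathbb P}(\epsilon_n)$.

The condition in (c) holds almost surely if $\delta>1/2$, the density of $z$ is bounded away from zero, and both step lengths of the soft-windowing rule are of order $1/m$ (Appendix A.2). Put $\bar\epsilon_n=\max\{\epsilon_{n_0},\epsilon_{n_1}\}$, where $n_j$ is the sample size on side $j$.

**COROLLARY 2.2** (Theorems 2.1 and 2.2 of CGS)**.** *Let Assumptions 1 and 2 hold on both sides, with $\delta>1/2$. For all $M_n,\widetilde M_n\to\infty$,*

$$P_*\pi\Big(\|g_j-g_j^*\|_{n_j}\ge M_n\epsilon_{n_j},\ \Big|1-\frac{\sigma_j}{\sigma_{j*}}\Big|\ge\frac{\widetilde M_n}{\sqrt{n_j}}\ \text{ for }j=0,1\ \Big|\ y\Big)\to0,$$

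$$P_*\pi\Big(|\mathrm{ATE}-\mathrm{ATE}^*|\ge M_n\bar\epsilon_n,\ \Big|1-\frac{\sigma_j}{\sigma_{j*}}\Big|\ge\frac{\widetilde M_n}{\sqrt{n_j}}\ \text{ for }j=0,1\ \Big|\ y\Big)\to0.$$

Indeed, both events lie in $\{|1-\sigma_0/\sigma_{0*}|\ge\widetilde M_n/\sqrt{n_0}\}$, whose probability vanishes by Theorem 2.1(b).

#### 2.3.2. *Main Idea of the Proof of Theorem 2.1*

Let $\vartheta$ denote the parameter, $p_\vartheta$ the likelihood, $p_*$ the true density, and $N=m\log n\asymp n\epsilon_n^2$. Apart from a factor involving $\sigma$, the log posterior density is Lipschitz with constant $n^C$ in $m+1$ dimensions. The density is therefore at most $e^{CN}$, up to such a factor. By Bayes' rule, with probability tending to one, it is also at most $e^{CN}$ times the prior ratio times $p_\vartheta/p_*$. The geometric mean of the two bounds is

$$p(\vartheta\mid y)\le W(\vartheta)\sqrt{p_\vartheta(y)/p_*(y)},\qquad \int W\le e^{CN},$$

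with $W$ nonrandom. Taking expectations produces the Hellinger affinity, and this gives (a).

The same inequality lets us linearize the score at a posterior draw, using only Hoeffding's inequality at a fixed $\vartheta$. The score for $\log\sigma$ then equals a multiple of $n\log(\sigma/\sigma_*)$, up to $O_{\mathbb P}(\sqrt n+N)$. Integration by parts shows that this score is itself $O_{\mathbb P}(\sqrt n)$, which gives (b).

#### 2.3.3. *Posterior Contraction of the ATE*

Fix $c_0>0$. Call a cell *regular* if its length is between $c_0/m$ and $1/(c_0m)$, and each of its seven equal parts contains between $c_0n/m$ and $n/(c_0m)$ sample points.

**Assumption 3** (Design near the threshold)**.** For an integer $k\asymp m$ with $2k<m$, the first $2k$ cells are regular.

This holds almost surely when the density of $z$ is continuous and positive at $\tau$, and a fixed soft-window receives a fixed share of the knots (Appendix A.2).

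**THEOREM 2.3.** *Let Assumptions 1–3 hold on both sides, with $\delta\ge1$ and with $g_0^*$ and $g_1^*$ Lipschitz. Then* $\mathrm{ATE}-\mathrm{ATE}^*=O_{\mathbb P}(\bar\epsilon_n)$.

The Lipschitz condition follows from the differentiability assumed by CGS. The theorem does not follow from a bound on $\|g-g^*\|_n$ by the Cauchy–Schwarz inequality. CGS treat evaluation at $\tau$ as a functional of bounded norm, but under Assumption 3 its norm is at least $1/\|B_1\|_n\ge c\sqrt m$. We use the score equations of the coefficients near $\tau$ instead.

Some condition on the design is needed for the ATE alone.

**PROPOSITION 2.4.** *Let Assumptions 1 and 2 hold on both sides, with $\delta>1$ and $n_0\asymp n_1$. Suppose that on one side, for some $k\asymp m$ with $2k<m$, each cell $q\le2k$ has length of order $1/m$ and contains at most $Cq^2n/m^2$ sample points. Then, for some $M_n\to\infty$,*

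$$\mathbb P(|\mathrm{ATE}-\mathrm{ATE}^*|\le M_n\bar\epsilon_n)\to0 .$$

This situation arises with linear $g_j^*$ and a continuous density of $z$ that vanishes linearly at $\tau$.

## 3. CONCLUSIONS

For $\delta>1/2$, the CGS theorems for the sharp design follow from a bound on the height of the posterior density, Hoeffding's inequality, and one integration by parts. Under the design and smoothness conditions stated above, the same tools give separate rates for the regression function and the ATE.

We have not determined whether the leverage condition can be removed from Theorem 2.1(c). We make no claim about Corollary 2.2 for fractional $\delta\le1/2$, or about the fuzzy design (Theorem 4.2 of CGS).

## A. APPENDIX: BASIS FUNCTIONS AND KNOTS

### A.1. Basis Functions

Let $\underline h_l$ be the length of the shortest cell adjacent to $\kappa_l$, and let $w^*$ be the value of (2.1) at $\theta^*$.

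**LEMMA A.1.** *(i) On cell $q$,* $|B_l|\le C\{1+(h_q/\underline h_l)^2\}2^{-|q-l|}$.

*(ii) Under Assumptions 1 and 2, (2.1) can be inverted as $\theta-\theta^*=\boldsymbol S(w-w^*)$, and* $\|\boldsymbol B\|+\|\boldsymbol S\|+|w^*|\le n^C$.

*(iii) For every spline $s$ and every regular cell,* $\sup_{\rm cell}s^2\le C(m/n)\sum_{z_i\in{\rm cell}}s(z_i)^2$.

**Proof.** (i) We use the second-derivative form of a natural cubic spline (Stoer and Bulirsch, 2002, Sec. 2.4.2). On cell $q$, with $x=|z-\kappa_q|/h_q$,

$$g_\theta(z)=(1-x)\theta_q+x\theta_{q+1}-\tfrac16h_q^2\,x(1-x)\{(2-x)M_q+(1+x)M_{q+1}\}.\tag{A.1}$$

Here $M_1=M_m=0$ and, for $1<q<m$,

$$\frac{h_{q-1}M_{q-1}+h_qM_{q+1}}{h_{q-1}+h_q}+2M_q=\frac6{h_{q-1}+h_q}\Big(\frac{\theta_{q+1}-\theta_q}{h_q}-\frac{\theta_q-\theta_{q-1}}{h_{q-1}}\Big).$$

The matrix of this system is $2(\boldsymbol I+\boldsymbol R)$, where $\boldsymbol R$ is tridiagonal and nonnegative, with zero diagonal and row sums at most $1/2$. By the Neumann series, entry $(q,q')$ of the inverse is $(-1)^{q-q'}$ times a number in $[0,2^{-|q-q'|}]$.

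For $B_l$, the right side is negative at $q=l$, positive at $q=l\pm1$, zero elsewhere, and at most $6/\underline h_l^2$ in modulus. Hence $|M_q|\le C\underline h_l^{-2}2^{-|q-l|}$ and $M_l\le0$. Now (A.1) gives (i).

(ii) Part (i) bounds $\|\boldsymbol B\|$, and hence $\|\boldsymbol H\|$ and $|w^*|$, by $n^C$. Let $z$ be the sample point in Assumption 2. For $B_{m-1}$ we have $M_{m-1}\le0=M_m$, so (A.1) gives $B_{m-1}(z)\ge|z-\kappa_m|/h_{m-1}\ge n^{-C}$. The row of $\boldsymbol B$ for the sample point $\kappa_m$ ends in $(0,1)$. These two rows show that $\det\boldsymbol H\ge B_{m-1}(z)^2$, so $\|\boldsymbol H^{-1}\|\le n^C$.

Finally, solve (2.1) for the differences $\theta_q-\theta_{q+1}$, from $q=m-2$ down to $q=1$. Any product of distinct factors $|1-h_q|$ is at most $\exp(\sum_qh_q)\le C$, so $\|\boldsymbol S\|\le n^C$.

(iii) In each of the first, third, fifth, and seventh parts of the cell, choose the sample point at which $s^2$ is smallest. These four values are at most $m/(c_0n)$ times the sum over the cell. The points are separated by a seventh of the cell, and $s$ is cubic there, so Lagrange interpolation gives the claim. ∎

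### A.2. Soft-Windowing

The CGS rule proposes knots at multiples of an inner step within the window, and of an outer step beyond it. Each step is the length of its region divided by a nominal number of knots. There must be an observation between successive knots, and the last knot is the extreme observation. We take it as part of the rule that each region contains at least two observations and that the nominal numbers are at most $n$.

Let the forcing variables be independent draws from a bounded density. By a union bound and the Borel–Cantelli lemma, almost surely, for large $n$, any two of them are at least $n^{-4}$ apart. Both steps are then at least $n^{-5}$. The length of every cell but the last is a multiple of a step, and the last cell contains $\kappa_m$ and another observation. This verifies Assumption 2.

Next, a binomial variable $X$ satisfies Chernoff's bound $P(|X-\mathbf EX|>\mathbf EX/2)\le2e^{-\mathbf EX/12}$. Apply it on a deterministic grid whose mesh is a small multiple of $1/m$, in a region where the density is bounded away from zero. Since $n/m\ge n^c$, almost surely, for large $n$, every interval there with length of order $1/m$ contains of order $n/m$ observations. If the step is of order $1/m$, no proposal in that region is rejected, and its cells are regular.

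A neighborhood of $\tau$ gives Assumption 3. If the argument applies to the whole support, all cells are regular. Lemma A.1(iii) then gives $\Lambda\le Cm/n$, so $\Lambda m\log n\le Cm\epsilon_n^2\to0$ for $\delta>1/2$. The same grid argument gives the lengths and counts in Proposition 2.4 when the density vanishes linearly at $\tau$.

## B. PROOFS

### B.1. Notation

Recall that $N=m\log n\asymp n\epsilon_n^2$ and $m^{-\delta}\asymp\epsilon_n$. Put

$$t=\log(\sigma/\sigma_*),\qquad \vartheta=(w,t),\qquad \vartheta^*=(w^*,0),\qquad \gamma=\delta_{00}/(2\sigma_*^2),$$

$$d_i=\frac{g(z_i)-g^*(z_i)}{\sigma_*},\qquad r_i=\frac{y_i-g(z_i)}{\sigma}=e^{-t}(\varepsilon_i-d_i),\qquad \Delta_i=\min\{1,|d_i|+|t|\}.$$

The location and scale scores are the bounded functions

$$\psi(x)=-\frac{f'(x)}{f(x)}=\frac{(\nu+1)x}{\nu+x^2},\qquad \chi(x)=x\psi(x)-1 .$$

For $\phi\in\{\psi,\chi\}$, write $\bar\phi(d,t)=\mathbf E\phi(e^{-t}(\varepsilon-d))$. The few facts about $f$ that we need are in Lemma B.1, at the end.

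After $\lambda$ is integrated out, the prior density of $\vartheta$ is

$$\pi(\vartheta)\propto(1+|w|^2/b_0)^{-(\eta+1/2)m}\exp(-\nu_{00}t-\gamma e^{-2t}).\tag{B.1}$$

The likelihood is $p_\vartheta(y)=\prod_i\sigma^{-1}f(r_i)$. We write $p(\vartheta\mid y)$ for the posterior density and $\ell$ for its logarithm.

Hoeffding's (1963) inequality states that independent centered variables with $|X_i|\le a_i$ satisfy

$$P\Big(\Big|\sum_iX_i\Big|>x\Big)\le2\exp\Big(-x^2\Big/2\sum_ia_i^2\Big).$$

### B.2. Proof of Theorem 2.1

*Step 1: A bound for the posterior density.* With $\boldsymbol B_i'$ the $i$th row of $\boldsymbol B$,

$$\partial_t\ell=\sum_i\chi(r_i)-\nu_{00}+2\gamma e^{-2t},\qquad \nabla_w\ell=\frac1\sigma\sum_i\psi(r_i)\boldsymbol S'\boldsymbol B_i-\frac{(2\eta+1)m\,w}{b_0+|w|^2}.\tag{B.2}$$

By Lemma A.1(ii), $|\nabla\ell|\le n^C(1+e^{-2t})$ for every $y$. Hence, for a large constant $K$, we have $\ell\ge\ell(\vartheta)-1$ on the cube centered at $\vartheta$ with side $n^{-K}(1+e^{-2t})^{-1}$. This cube has posterior mass at most one, so

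$$p(\vartheta\mid y)\le e^{CN}(1+e^{-2t})^{m+1}.\tag{B.3}$$

At $\vartheta^*$, every $|d_i|$ is at most $C\epsilon_n$, so Lemma B.1(i) gives $\mathbf E_*(p_*/p_{\vartheta^*})\le e^{CN}$. By Markov's inequality, with a larger $C$, the event $\Omega=\{p_*\le e^{CN}p_{\vartheta^*}\}$ has probability tending to one. On $\Omega$, Bayes' rule and (B.3) at $\vartheta^*$ give

$$p(\vartheta\mid y)=p(\vartheta^*\mid y)\frac{\pi(\vartheta)p_\vartheta(y)}{\pi(\vartheta^*)p_{\vartheta^*}(y)}\le e^{CN}\frac{\pi(\vartheta)}{\pi(\vartheta^*)}\frac{p_\vartheta(y)}{p_*(y)}.\tag{B.4}$$

Take the geometric mean of (B.3) and (B.4). Use $|w^*|\le n^C$, $\eta\ge2$, and $(1+x)^{(m+1)/2}e^{-\gamma x/4}\le(Cm)^m\le e^{CN}$ for $x\geq0$. On $\Omega$, we obtain $p(\vartheta\mid y)\le W(\vartheta)\sqrt{p_\vartheta/p_*}$, where

$$W(\vartheta)=e^{CN}(1+|w|^2/b_0)^{-5m/4}\exp(-\nu_{00}t/2-\gamma e^{-2t}/4).$$

Since $(1+|w|^2/b_0)^{-m}\le\prod_l(1+w_l^2/b_0)^{-1}$, one-dimensional integrations give

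$$\int(1+|w|^2/b_0)^{m/4}\,W(\vartheta)\,d\vartheta\le e^{CN}.\tag{B.5}$$

For any measurable set $A$ of pairs $(y,\vartheta)$, with sections $A_\vartheta$, Fubini's theorem now yields

$$\mathbb P(A)\le P_*(\Omega^c)+\int W(\vartheta)\Big\{\int_{A_\vartheta}\sqrt{p_\vartheta p_*}\,dy\Big\}d\vartheta.\tag{B.6}$$

*Step 2: From a fixed parameter to a posterior draw.* By Lemma B.1(i), the inner integral in (B.6) is at most $\exp(-c\sum_i\Delta_i^2)$. Apply (B.5) and (B.6) to $\{\sum_i\Delta_i^2>KN\}$ and to $\{|w|>n^K\}$, with $K$ large. Both have vanishing probability, so with $\mathbb P$-probability tending to one,

$$\sum_i\Delta_i^2\le CN,\qquad |w|\le n^C.\tag{B.7}$$

This proves (a), and it shows that $|t|\le C\epsilon_n$.

Next, let $\phi\in\{\psi,\chi\}$, and let $v_1,\dots,v_n$ be nonrandom weights with $|v_i|\le C$. Fix a $\vartheta$ that satisfies (B.7). Under $P_*$, the variables $v_i\{\phi(r_i)-\phi(\varepsilon_i)-\bar\phi(d_i,t)\}$ are independent, centered, and bounded by $C\Delta_i$, by Lemma B.1(ii). By Hoeffding's inequality, their sum exceeds $KN$ in modulus with probability at most $2e^{-cK^2N}$.

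By the Cauchy–Schwarz inequality, the inner integral in (B.6) is at most $P_*(A_\vartheta)^{1/2}$. Taking $K$ large, we conclude that, with $\mathbb P$-probability tending to one,

$$\Big|\sum_iv_i\phi(r_i)-\sum_iv_i\phi(\varepsilon_i)-\sum_iv_i\bar\phi(d_i,t)\Big|\le CN.\tag{B.8}$$

Because $n\le e^N$, this holds simultaneously for any given collection of at most $n$ weight vectors.

*Step 3: The scale.* Let $\mathbf E_y$ denote posterior expectation. Integration by parts in $t$ gives

$$\mathbf E_y\,\partial_t\ell=0,\qquad \mathbf E_y(\partial_t\ell)^2=-\mathbf E_y\,\partial_t^2\ell .$$

The integrals converge and the boundary terms vanish, because $p(\vartheta\mid y)$ is at most a multiple of $e^{-nt}\pi(\vartheta)$, while both derivatives are at most a multiple of $1+e^{-2t}$.

Since $\chi\ge-1$, the first identity gives $2\gamma\mathbf E_ye^{-2t}\le n+\nu_{00}$. Since $x\chi'(x)$ is bounded, the second gives

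$$\mathbf E_y(\partial_t\ell)^2=\mathbf E_y\Big\{\sum_ir_i\chi'(r_i)+4\gamma e^{-2t}\Big\}\le Cn .$$

Thus $\partial_t\ell=O_{\mathbb P}(\sqrt n)$. On the other hand, (B.2), (B.7), (B.8) with $v_i=1$, and Lemma B.1(iii) give

$$\partial_t\ell=\sum_i\chi(\varepsilon_i)-nI_2t+O_{\mathbb P}(N).$$

The sum has mean zero and variance of order $n$. Therefore $t=O_{\mathbb P}(n^{-1/2}+N/n)$, which is (b).

*Step 4: Removing the truncation.* Let $s=g-g_{\theta^*}$. On (B.7), Assumption 1 gives $\sum_i\min\{1,s(z_i)^2\}\le CN$.

Suppose that $\Lambda(V)N\to0$, and put $M=\max\{1,\max_{i\in V}|s(z_i)|\}$. For $i\in V$, we have $s(z_i)^2/M^2\le\min\{1,s(z_i)^2\}$. Hence

$$\max_{i\in V}s(z_i)^2/M^2\le C\Lambda(V)N<1$$

for large $n$, which forces $M=1$. The $d_i$ are then bounded on $V$, and so

$$\sum_{i\in V}d_i^2\le C\sum_i\Delta_i^2\le CN.\tag{B.9}$$

Taking $V$ to be the whole sample proves (c). ∎

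### B.3. Proof of Theorem 2.3

Put $u=\theta-\theta^*$. It suffices to show that $u_1=O_{\mathbb P}(\epsilon_n)$ on each side. Since $\delta\ge1$, we have

$$m\epsilon_n\le C,\qquad mN/n\le C\epsilon_n,\qquad m^3/n\to0 .$$

Call a term *negligible* if it is smaller than every power of $1/n$. An example is $n^C\rho^k$ for fixed $\rho<1$.

*Step 1: The Gram matrix.* Let $l\le k$. By Lemma A.1(i), $|B_l|\le C2^{-|q-l|}$ on the cells $q\le2k$, and $|B_l|\le Cm^22^{-k}$ on the others. In particular,

$$\max_i|B_{il}|\le C,\qquad \sum_i|B_{il}|\le Cn/m .$$

Let $\boldsymbol G=(m/n)\boldsymbol B'\boldsymbol B$, and let $\boldsymbol G_k$ be its leading $k\times k$ block. The same bounds give $|G_{ll'}|\le C(3/4)^{|l-l'|}$ for $l,l'\le k$. For all $l,l'$, Lemma A.1(i) and Assumption 2 give $|G_{ll'}|\le n^C2^{-|l-l'|}$. Summing Lemma A.1(iii) over the first $k$ cells gives $v'\boldsymbol G_kv\ge c_1|v|^2$ for some $c_1>0$.

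Let $\boldsymbol\Gamma=\operatorname{diag}(\rho,\dots,\rho^k)$. The absolute row and column sums of $\boldsymbol\Gamma\boldsymbol G_k\boldsymbol\Gamma^{-1}-\boldsymbol G_k$ are at most $C\sum_{a\ge1}(\rho^{-a}-1)(3/4)^a$, which tends to zero as $\rho\uparrow1$. Fix $\rho\in(3/4,1)$ so that this is below $c_1/2$. Then

$$|\boldsymbol\Gamma\boldsymbol G_kv|\ge\tfrac12c_1|\boldsymbol\Gamma v|,\qquad v\in\mathbb R^k.\tag{B.10}$$

*Step 2: The score equations.* Use the coordinates $(\theta,t)$, and write $\partial_l=\partial/\partial\theta_l$ for $l\le k$. Then

$$\sigma\,\partial_l\ell=\sum_iB_{il}\psi(r_i)+\sigma\,\partial_l\log\pi .$$

The coefficient $\theta_l$ enters only $w_{l-2}$, $w_{l-1}$, and $w_l$, with coefficients of modulus at most $C\sqrt m$. Since $g^*$ is Lipschitz, $|w_q|\le C\sqrt m\,(m^{-1}+|u_q|+|u_{q+1}|+|u_{q+2}|)$ for $q\le k$. Differentiating (B.1), we find

$$|\partial_l\log\pi|\le Cm+Cm^2\sum_{|l'-l|\le2}|u_{l'}|,\qquad -\partial_l^2\log\pi\le Cm^2.\tag{B.11}$$

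For fixed $t$, both $\partial_l\ell$ and $\partial_l^2\ell$ are bounded, so we may integrate by parts in $\theta_l$. Since $\psi'$ is bounded, for every $y$,

$$\mathbf E_y\{(\partial_l\ell)^2I[|t|\le1]\}=-\mathbf E_y\{\partial_l^2\ell\;I[|t|\le1]\}\le C\Big(\sum_iB_{il}^2+m^2\Big).\tag{B.12}$$

The right side is at most $Cn/m$. So is the second moment of $Z_l=\sum_iB_{il}\psi(\varepsilon_i)$. Hence

$$U^2:=\sum_{l\le k}\rho^{2l}\{Z_l^2+(\partial_l\ell)^2\}=O_{\mathbb P}(n/m).$$

Now work on the event where (B.7) holds, and where (B.8) holds for $\phi=\psi$ and the weights $v_i=B_{il}$, $l\le k$. There, $|u|\le n^C$ and $|d_i|\le n^C$. Let $V$ consist of the observations in the first $2k$ cells. Lemma A.1(iii) gives $\Lambda(V)\le Cm/n$, so (B.9) applies. Outside $V$, the weights $B_{il}$ are negligible. Thus $\sum_i|B_{il}|(d_i^2+t^2)\le CN$, and Lemma B.1(iii) gives

$$\sum_iB_{il}\psi(r_i)=Z_l-I_1\sum_iB_{il}d_i+O(N).$$

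Substitute $\sigma_*d_i=(\boldsymbol Bu)_i+O(\epsilon_n)$, multiply by $m/n$, and use (B.11). Uniformly in $l\le k$,

$$|(\boldsymbol Gu)_l|\le C\epsilon_n+C\frac mn(|Z_l|+|\partial_l\ell|)+C\frac{m^3}n\sum_{|l'-l|\le2}|u_{l'}|.\tag{B.13}$$

*Step 3: Conclusion.* Multiply (B.13) by $\rho^l$ and take Euclidean norms over $l\le k$. On either side, the coordinates $u_{l'}$ with $l'>k$ contribute at most $n^C\rho^k$, which is negligible. With $v=(u_1,\dots,u_k)'$, (B.10) gives

$$\tfrac12c_1|\boldsymbol\Gamma v|\le C\epsilon_n+C\frac mnU+C\frac{m^3}n|\boldsymbol\Gamma v| .$$

The last term is absorbed on the left, and $(m/n)U=O_{\mathbb P}(\sqrt{m/n})=O_{\mathbb P}(\epsilon_n)$. Since $\rho|u_1|\le|\boldsymbol\Gamma v|$, the proof is complete. ∎

### B.4. Proof of Proposition 2.4

Work on the side described in the proposition. Lemma A.1(i) gives $\sum_iB_{i1}^2\le Cn/m^2$. The proof of (B.12) used only the lengths of the cells, so it applies with $l=1$. Its right side is at most $CJ$, where $J=n/m^2+m^2$.

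Let $\bar p$ be the posterior subdensity of $\theta_1$ on $\{|t|\le1\}$. Then

$$\sup\bar p\le\int|\bar p'|\le\mathbf E_y\{|\partial_1\ell|\,I[|t|\le1]\}\le C\sqrt J .$$

The two sides are independent under the posterior, so

$$\mathbb P(|\mathrm{ATE}-\mathrm{ATE}^*|\le M_n\bar\epsilon_n)\le CM_n\epsilon_n\sqrt J+\mathbb P(|t|>1).$$

The last term vanishes by (B.7), and $\epsilon_n^2J\asymp(\log n)/m+m^{2-2\delta}\to0$. Any sufficiently slow $M_n\to\infty$ therefore works. ∎

### B.5. Technical Lemma

For real $d$ and $t$, let $f_{d,t}(x)=e^{-t}f(e^{-t}(x-d))$ and $\Delta=\min\{1,|d|+|t|\}$.

**LEMMA B.1.** *(i) We have $\int\sqrt{ff_{d,t}}\le e^{-c\Delta^2}$. If $|d|\le1$, then $\int f^2/f_{d,0}\le e^{Cd^2}$.*

*(ii) For $\phi\in\{\psi,\chi\}$, we have $\mathbf E\phi(\varepsilon)=0$ and, for all $x$,* $|\phi(e^{-t}(x-d))-\phi(x)|\le C\Delta$.

*(iii) There are constants $I_1,I_2>0$ such that, uniformly in $d$ and $|t|\le1$,*

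$$\bar\psi(d,t)=-I_1d+O(d^2+t^2),\qquad \bar\chi(d,t)=-I_2t+O(\Delta^2).$$

**Proof.** (i) Let $F$ be the distribution function of $f$, and let $T$ be the total variation distance between $f$ and $f_{d,t}$. Comparing the two distribution functions at $d$ and at $d+e^t$ gives

$$T\ge|F(d)-F(0)|\ge c\min\{1,|d|\},\qquad T\ge|F(d+e^t)-F(1)|\ge c\min\{1,|d+e^t-1|\}.$$

Together these imply $T\ge c\Delta$. By the Cauchy–Schwarz inequality, the affinity is at most $\sqrt{1-T^2}\le e^{-T^2/2}$.

Since $\psi$ is bounded, $|f/f_{d,0}-1|\le C|d|$ for $|d|\le1$. Hence $\int f^2/f_{d,0}=1+\int(f/f_{d,0}-1)^2f_{d,0}\le1+Cd^2$.

(ii) and (iii). The function $\psi$ is odd, and $\mathbf E\varepsilon\psi(\varepsilon)=-\int xf'=1$, so both means are zero. Each $\phi$ is a bounded rational function, so $\phi'$, $x\phi'$, $\phi''$, $x\phi''$, and $x^2\phi''$ are bounded. Consequently, $\phi(e^{-t}(x-d))$ has first and second derivatives in $(d,t)$ that are bounded uniformly in $x$, $d$, and $|t|\le1$. This gives the bound in (ii) when $\Delta<1$, and boundedness of $\phi$ gives it when $\Delta=1$.

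By Taylor's theorem,

$$\bar\phi(d,t)=-d\,\mathbf E\phi'(\varepsilon)-t\,\mathbf E\varepsilon\phi'(\varepsilon)+O(d^2+t^2).$$

By symmetry, $\mathbf E\varepsilon\psi'(\varepsilon)=\mathbf E\chi'(\varepsilon)=0$. Moreover, $I_1=\mathbf E\psi'(\varepsilon)=\mathbf E\psi(\varepsilon)^2>0$, and $I_2=\mathbf E\varepsilon\chi'(\varepsilon)>0$ because $\chi$ increases with $|x|$. For $\chi$, the remainder $\bar\chi(d,t)+I_2t$ is also bounded, so it is $O(\Delta^2)$. ∎
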